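# Calm Composite Losses: Strict Properness from a Tangent Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

An improper loss can still estimate class probabilities if it is a strictly proper loss composed with an invertible map. Bao and Charoenphakdee (2025) showed that a separable loss has a unique representation of this kind when it is *calm*. Their proof combines the geometry of loss images, a Jacobian determinant, and Brouwer's fixed point theorem. We give a short proof from the tangent-line inequality and the intermediate value theorem. It covers the closed simplex and needs no second derivatives. Their theorem also asserts that a proper composite representation exists exactly when the partial losses are twice continuously differentiable. We show that this clause fails in both directions, and replace it with a necessary and sufficient condition.

## 1 INTRODUCTION

The choice of a loss function decides what a trained classifier reports. Under a *strictly proper loss*, the best report is the true class probability (Savage, 1971; Gneiting and Raftery, 2007). Under a *strictly proper composite loss*, the best report is an invertible function of that probability, so the probability can still be read off (Reid and Williamson, 2010; Williamson et al., 2016).

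Several popular losses belong only to the second class. For the focal loss (Lin et al., 2017), Charoenphakdee et al. (2021) found the map that recovers the class probability, and Komisarenko and Kull (2024) decomposed the loss into a bijection and a proper loss. Bao and Charoenphakdee (2025, Theorem 11) treated general separable losses through their *calmness* condition. Their proof, the only one of the general theorem that we know, first reduces the claim to smoothness and strict convexity of the loss image, using two propositions of Williamson et al. (2016). It then argues injectivity of the inverse link from a Jacobian determinant, and surjectivity from a consequence of Brouwer's theorem. Yet calmness is a condition on functions of one variable. Can the proof stay in one variable as well?

In this article, we show that it can. Adding up one tangent-line inequality per class gives injectivity and strict properness together (Lemma 3). One scalar equation then gives surjectivity, and a first-order condition gives uniqueness (Theorem 4). The remaining clause of the original theorem, on twice differentiability, is false as stated. Theorem 5 corrects it, and Section 4 gives counterexamples. The proofs, in Appendix A, use only elementary analysis.

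The ingredients have precedents. The closest argument is that of Zou et al. (2008, Theorem 1), for a twice differentiable margin loss on $\mathbb{R}$ under a sum-to-zero constraint. They obtain the same formula for the inverse link and solve a scalar equation for the Lagrange multiplier. Our surjectivity step adapts this device, which is also standard in resource allocation (Patriksson, 2008). Summing coordinatewise inequalities is the classical Lagrangian sufficiency argument (Everett, 1963). Our contribution is to put these ideas in a form that holds on the boundary of the simplex, where they suffice for the whole calmness theorem and its converse.

## 2 BACKGROUND

Let $\mathcal{Y}:=\{1,\dots,d\}$ with $d\ge2$. Let $\triangle^d\subset\mathbb{R}^d$ be the probability simplex, with vertices $\mathbf{e}_1,\dots,\mathbf{e}_d$. A point of $\triangle^d$ is *interior* if all its coordinates are positive. We set $0\cdot\infty=0$.

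**Proper loss.** A loss $\boldsymbol{\ell}:\triangle^d\to(-\infty,\infty]^d$ has the *conditional risk*
$$L^{\boldsymbol{\ell}}(\mathbf{p},\mathbf{r}):=\sum_{y\in\mathcal{Y}}p_y\,\ell_y(\mathbf{r}),$$
where $\mathbf{p}$ is the true class probability and $\mathbf{r}$ is the report.

**Definition 1.** *A loss $\boldsymbol{\ell}$ is* proper *if every $\mathbf{p}\in\triangle^d$ minimizes $L^{\boldsymbol{\ell}}(\mathbf{p},\cdot)$. It is* strictly proper *if $\mathbf{p}$ is always the only minimizer.*

**Composite loss.** Throughout, reports lie in $\triangle^d$.

**Definition 2.** *A* (strictly) proper composite representation *of a loss $\boldsymbol{\lambda}$ is a pair $(\boldsymbol{\ell},\boldsymbol{\Phi})$ with $\boldsymbol{\lambda}=\boldsymbol{\ell}\circ\boldsymbol{\Phi}$, where $\boldsymbol{\ell}$ is (strictly) proper and $\boldsymbol{\Phi}:\triangle^d\to\triangle^d$ is a continuous bijection. If $\boldsymbol{\ell}$ is proper and $\boldsymbol{\Phi}$ is only required to be a continuous injection, we call the pair a* weak representation.

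Since $\triangle^d$ is compact, a bijection $\boldsymbol{\Phi}$ is continuous exactly when the *link* $\boldsymbol{\Phi}^{-1}$ is. The first notion is therefore that of Bao and Charoenphakdee (2025, Section 3.1). The weak notion lets us also address a more lenient reading of their existence claim. For either notion, properness of $\boldsymbol{\ell}$ and the identity $L^{\boldsymbol{\lambda}}(\mathbf{p},\mathbf{s})=L^{\boldsymbol{\ell}}(\mathbf{p},\boldsymbol{\Phi}(\mathbf{s}))$ show that
$$\mathbf{r}\ \text{ minimizes }\ L^{\boldsymbol{\lambda}}(\boldsymbol{\Phi}(\mathbf{r}),\cdot)\quad\text{for every }\mathbf{r}\in\triangle^d.\tag{1}$$

## 3 PROPER COMPOSITE REPRESENTATION

### 3.1 Review of the Calmness Theorem

**Assumption 1.** *The loss has the form $\boldsymbol{\lambda}(\mathbf{r})=(\lambda_1(r_1),\dots,\lambda_d(r_d))$. Each $\lambda_y:[0,1]\to[0,\infty]$ is continuous and injective, and on $(0,1)$ it is finite, strictly convex, and $C^1$.*

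Each $\lambda_y$ is then strictly monotone. Its derivative is strictly increasing and never vanishes on $(0,1)$, since a zero would be an interior minimum of $\lambda_y$.

Under this assumption, Theorem 11 of Bao and Charoenphakdee (2025) makes three claims.

- **Strict properness.** A strictly proper composite representation exists if $\boldsymbol{\lambda}$ is *calm*: for each $y$, $\lambda_y'<0$ and $\lambda_y''>0$ on $(0,1)$, and $\lambda_y'(t)\to-\infty$ as $t\downarrow0$.
- **Uniqueness.** The proper composite representation is unique.
- **Existence.** A proper composite representation exists iff every $\lambda_y$ is in $C^2((0,1))$.

**Remark 1** (Endpoints). We allow infinite endpoint values to include the log and focal losses. Continuity at the endpoints is tacit in the original proof, which invokes results on continuous losses, and it cannot simply be dropped. Take $\lambda_y(t)=1-\sqrt t$ for $t<1$ and $\lambda_y(1)=2$. Then $L^{\boldsymbol{\lambda}}(\mathbf{e}_1,\cdot)$ has no minimizer, so (1) rules out a proper composite representation.

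### 3.2 Inverse Link on the Closed Simplex

Suppose that $\lambda_y'<0$ for every $y$. The *weight*
$$w_y(t):=-1/\lambda_y'(t)$$
is positive, continuous, and strictly increasing on $(0,1)$. We extend it by limits to a continuous map $[0,1]\to[0,\infty]$. It can vanish only at $0$ and be infinite only at $1$. Hence $W(\mathbf{r}):=\sum_y w_y(r_y)$ is positive on $\triangle^d$, and can be infinite only at a vertex. Define $\boldsymbol{\Psi}:\triangle^d\to\triangle^d$ by
$$\Psi_y(\mathbf{r}):=\frac{w_y(r_y)}{W(\mathbf{r})}\ \text{ if }W(\mathbf{r})<\infty,\qquad\boldsymbol{\Psi}(\mathbf{r}):=\mathbf{r}\ \text{ otherwise.}$$
This is the $\boldsymbol{\Psi}$-transform of Bao and Charoenphakdee (2025), with its boundary values made explicit. It is continuous wherever $W<\infty$. It is also continuous at a vertex $\mathbf{e}_y$ with $W(\mathbf{e}_y)=\infty$: as $\mathbf{r}\to\mathbf{e}_y$, the $y$-th weight diverges while the others stay bounded.

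**Lemma 3.** *Under Assumption 1, suppose that $\lambda_y'<0$ for every $y$. Then each $\mathbf{r}\in\triangle^d$ is the unique minimizer of $L^{\boldsymbol{\lambda}}(\boldsymbol{\Psi}(\mathbf{r}),\cdot)$. In particular, $\boldsymbol{\Psi}$ is injective.*

The original proof starts from a minimizer and derives the formula for $\boldsymbol{\Psi}$. Lemma 3 runs in the opposite direction, and this is what removes the need for a Jacobian.

### 3.3 Calm Composite Losses

**Theorem 4.** *Let $\boldsymbol{\lambda}$ satisfy Assumption 1.*

*(i) Suppose that*
$$\lambda_y'<0\ \text{ on }(0,1)\quad\text{and}\quad\lim_{t\downarrow0}\lambda_y'(t)=-\infty\qquad\text{for every }y\in\mathcal{Y}.\tag{2}$$
*Then $\boldsymbol{\Psi}$ is a bijection, and $(\boldsymbol{\lambda}\circ\boldsymbol{\Psi}^{-1},\boldsymbol{\Psi})$ is a strictly proper composite representation of $\boldsymbol{\lambda}$.*

*(ii) Whether or not (2) holds, $\boldsymbol{\lambda}$ has at most one proper composite representation. Moreover, if $(\boldsymbol{\ell},\boldsymbol{\Phi})$ is a weak representation, then all $\lambda_y'$ have the same sign, and $\boldsymbol{\Phi}=\boldsymbol{\Psi}$ when that sign is negative.*

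Condition (2) is calmness with the requirement on $\lambda_y''$ removed. Theorem 4 thus contains both the strict properness claim and the uniqueness claim. The existence claim should be replaced by the following.

**Theorem 5.** *Let $\boldsymbol{\lambda}$ satisfy Assumption 1.*

*(i) If $\lambda_y'<0$ for every $y$, then a weak representation exists.*

*(ii) For $d\ge3$, a proper composite representation exists iff (2) holds.*

*(iii) For $d=2$, a proper composite representation exists iff $q(t):=\lambda_2'(1-t)/\lambda_1'(t)$ maps $(0,1)$ onto $(0,\infty)$.*

*In (ii) and (iii), the representation is strictly proper whenever it exists.*

The original existence argument uses $\lambda_y'<0$. Part (i) recovers its conclusion under that hypothesis, provided the inverse link is not required to be onto. Parts (ii) and (iii) settle existence under the original definition.

## 4 EXAMPLES

### 4.1 Log and Generalized Cross-entropy Losses

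The log loss has $w_y(t)=t$ and $\boldsymbol{\Psi}=\mathrm{id}$. Here our proof of Lemma 3 reduces to the textbook proof of Gibbs' inequality. The generalized cross-entropy loss $\lambda_y(t)=(1-t^\gamma)/\gamma$ with $\gamma\in(0,1)$ (Zhang and Sabuncu, 2018) has $w_y(t)=t^{1-\gamma}$. It satisfies (2), and its link is $r_y\propto p_y^{1/(1-\gamma)}$.

### 4.2 Twice Differentiability Is Not Necessary

Let $\lambda_y(t)=-\log t+(\max\{\tfrac12-t,0\})^2$. Its derivative $-1/t-2\max\{\tfrac12-t,0\}$ is continuous, negative, and strictly increasing, and diverges at $0$. Theorem 4 gives a strictly proper composite representation. However, $\lambda_y\notin C^2((0,1))$, because its one-sided second derivatives at $\tfrac12$ are $6$ and $4$.

### 4.3 Twice Differentiability Is Not Sufficient

The power loss $\lambda_y(t)=(1-t)^2$ is smooth and satisfies Assumption 1, but $\lambda_y'(0)=-2$. By Theorem 5, it has no proper composite representation for $d\ge3$. Bao and Charoenphakdee (2025, Appendix B) had already ruled out a *strictly* proper one for $d=3$.

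Smoothness alone does not guarantee even a weak representation. For $d=2$, the partial losses $\lambda_1(t)=t^2$ and $\lambda_2(t)=(1-t)^2$ satisfy Assumption 1. They give $L^{\boldsymbol{\lambda}}(\mathbf{p},\mathbf{r})=r_1^2$ for every $\mathbf{p}$, so (1) fails whenever $r_1>0$.

## 5 CONCLUSION

The hypotheses of the calmness theorem play separate roles. Strict convexity of the decreasing partial losses makes each report the unique best response to its image under $\boldsymbol{\Psi}$. Divergence of the derivatives at zero makes every class probability such an image, and with three or more classes this divergence is also necessary. Second derivatives are needed for neither step.

## A PROOFS

### A.1 The Calmness Theorem

*Proof of Lemma 3.* If $W(\mathbf{r})=\infty$, then $\mathbf{r}=\boldsymbol{\Psi}(\mathbf{r})=\mathbf{e}_y$ for some $y$. The risk of a report $\mathbf{s}$ is then $\lambda_y(s_y)$, which is minimized only at $s_y=1$.

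Otherwise, for every $\mathbf{s}\in\triangle^d$ and $y\in\mathcal{Y}$,
$$w_y(r_y)\lambda_y(r_y)+r_y\ \le\ w_y(r_y)\lambda_y(s_y)+s_y,\tag{3}$$
where the left side is finite and equality holds only if $s_y=r_y$. Indeed, if $w_y(r_y)=0$, then $r_y=0$ and (3) reads $0\le s_y$. If $w_y(r_y)>0$, then (3) is the tangent-line inequality
$$\lambda_y(r_y)+\lambda_y'(r_y)(s_y-r_y)\le\lambda_y(s_y)$$
of a strictly convex function, multiplied by $w_y(r_y)$. This case includes $r_y\in\{0,1\}$: a positive weight there means that $\lambda_y'$ has a finite limit, so $\lambda_y(r_y)$ is finite and the limit is the one-sided derivative.

For $\mathbf{s}\ne\mathbf{r}$, summing (3) over $y$ gives
$$W(\mathbf{r})\,L^{\boldsymbol{\lambda}}(\boldsymbol{\Psi}(\mathbf{r}),\mathbf{r})+1\ <\ W(\mathbf{r})\,L^{\boldsymbol{\lambda}}(\boldsymbol{\Psi}(\mathbf{r}),\mathbf{s})+1.$$
Thus $\mathbf{r}$ is the unique minimizer. In particular, $\boldsymbol{\Psi}(\mathbf{r})$ determines $\mathbf{r}$. □

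*Proof of Theorem 4.* **Surjectivity.** Condition (2) gives $w_y(0)=0$ for every $y$, so $\boldsymbol{\Psi}$ fixes the vertices. Let $\mathbf{p}\in\triangle^d$ have $k\ge2$ positive coordinates. For $c\ge0$, put
$$r_y(c):=w_y^{-1}\big(\min\{c\,p_y,\ w_y(1)\}\big)\in[0,1].$$
The sum $\sum_y r_y(c)$ is continuous in $c$, equals $0$ at $c=0$, and tends to $k$ as $c\to\infty$. Hence it equals $1$ at some $c>0$. The point $\mathbf{r}=\mathbf{r}(c)\in\triangle^d$ has $k\ge2$ positive coordinates, so none of them equals $1$. Therefore $w_y(r_y)=c\,p_y$ for every $y$, and $\boldsymbol{\Psi}(\mathbf{r})=\mathbf{p}$.

**Strict properness.** By Lemma 3, the continuous surjection $\boldsymbol{\Psi}$ is a bijection. Put $\boldsymbol{\ell}:=\boldsymbol{\lambda}\circ\boldsymbol{\Psi}^{-1}$. By the same lemma, $L^{\boldsymbol{\ell}}(\mathbf{p},\widehat{\mathbf{p}})=L^{\boldsymbol{\lambda}}(\mathbf{p},\boldsymbol{\Psi}^{-1}(\widehat{\mathbf{p}}))$ is minimized exactly at $\widehat{\mathbf{p}}=\mathbf{p}$. This proves (i).

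**Uniqueness.** Now assume only Assumption 1. Let $(\boldsymbol{\ell},\boldsymbol{\Phi})$ be a weak representation, and let $\mathbf{r}$ be interior. By (1), the derivative of $L^{\boldsymbol{\lambda}}(\boldsymbol{\Phi}(\mathbf{r}),\cdot)$ at $\mathbf{r}$ vanishes along each direction $\mathbf{e}_y-\mathbf{e}_i$. So $\Phi_y(\mathbf{r})\lambda_y'(r_y)$ does not depend on $y$. This common value is nonzero, because some $\Phi_y(\mathbf{r})$ is positive. Hence all $\lambda_y'$ have the same sign, and
$$\Phi_y(\mathbf{r})=\frac{1/\lambda_y'(r_y)}{\sum_i 1/\lambda_i'(r_i)}.$$
By continuity, this determines $\boldsymbol{\Phi}$ on $\triangle^d$, and gives $\boldsymbol{\Phi}=\boldsymbol{\Psi}$ when the sign is negative. If $\boldsymbol{\Phi}$ is a bijection, then $\boldsymbol{\ell}=\boldsymbol{\lambda}\circ\boldsymbol{\Phi}^{-1}$ is determined too. This proves (ii). □

### A.2 The Corrected Existence Claim

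*Proof of Theorem 5.* **Weak representation.** We use the standard construction of a proper loss from Bayes acts (see Gneiting and Raftery, 2007). For each $\mathbf{p}$, the continuous map $L^{\boldsymbol{\lambda}}(\mathbf{p},\cdot):\triangle^d\to[0,\infty]$ attains its minimum. Choose a minimizer $\boldsymbol{\rho}(\mathbf{p})$. Then $\boldsymbol{\ell}:=\boldsymbol{\lambda}\circ\boldsymbol{\rho}$ is proper by construction. Lemma 3 gives $\boldsymbol{\rho}\circ\boldsymbol{\Psi}=\mathrm{id}$, so $\boldsymbol{\lambda}=\boldsymbol{\ell}\circ\boldsymbol{\Psi}$ with $\boldsymbol{\Psi}$ continuous and injective.

**Three or more classes.** Theorem 4(i) gives sufficiency and strict properness. Conversely, let $(\boldsymbol{\ell},\boldsymbol{\Phi})$ be a proper composite representation. By Theorem 4(ii), all $\lambda_y'$ have the same sign.

Suppose that the sign is positive. For every $\mathbf{p}$ with support $\{1,\dots,d-1\}$, the only minimizer of $L^{\boldsymbol{\lambda}}(\mathbf{p},\cdot)$ is $\mathbf{e}_d$. By (1), $\boldsymbol{\Phi}^{-1}(\mathbf{p})=\mathbf{e}_d$ for all such $\mathbf{p}$. Since $d\ge3$, there are infinitely many of them, a contradiction.

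So the sign is negative, and $\boldsymbol{\Psi}=\boldsymbol{\Phi}$ is onto. Fix $y$. As $d\ge3$, some $\mathbf{p}$ with $p_y=0$ is not a vertex. Write $\mathbf{p}=\boldsymbol{\Psi}(\mathbf{r})$. Then $W(\mathbf{r})<\infty$ and $w_y(r_y)=0$. Hence $w_y(0)=0$, which is the limit condition in (2).

**Two classes.** If $\lambda_1'$ and $\lambda_2'$ have opposite signs, then $q<0$, and Theorem 4(ii) excludes a representation. If both are positive, replace each $\lambda_y(t)$ by $\lambda_y(1-t)$. This swaps the two coordinates of the report and turns $q(t)$ into $q(1-t)$, so it affects neither side of the equivalence, nor strictness.

We may thus assume that both derivatives are negative. If a representation exists, then $\boldsymbol{\Psi}$ is onto by Theorem 4(ii). If $\boldsymbol{\Psi}$ is onto, the strict properness step in Appendix A.1 gives a strictly proper composite representation. Finally, on $(0,1)$ the function $q(t)=w_1(t)/w_2(1-t)$ is continuous and strictly increasing, and
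$$\Psi_1(t,1-t)=\frac{q(t)}{1+q(t)}.$$
By continuity, $\boldsymbol{\Psi}$ is onto iff $q(t)\to0$ as $t\downarrow0$ and $q(t)\to\infty$ as $t\uparrow1$. This holds iff $q$ maps $(0,1)$ onto $(0,\infty)$. □
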